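# ARBITRARY REPLICATION PATHS OF THE CONDITIONAL LOGISTIC REGRESSION ESTIMATOR

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

He and Ouyang proved that when every observation is replicated $R$ times within its cluster, the conditional maximum likelihood estimator (CMLE) of a logistic model converges to the ordinary maximum likelihood estimator (MLE) as $R\to\infty$. We show that, up to uniform approximation, convergence is the only restriction on a covariate-adjusted treatment effect. In the $1:(K-1)$ matched treatment-control design with $K\ge3$ and one further real covariate, the estimates can approximate any convergent sequence, uniformly in $R$. This also happens in large samples from a correctly specified model. For matched pairs with a binary treatment and two further real covariates, the only additional restriction is the classical one, that the limit is twice the first term. We also determine how long convergence can take with $P$ binary covariates and at most $N$ individuals, where $N\ge10P$. The worst-case number of replications after which the CMLE stays within $1/2$ of the MLE in every coordinate is $N^{P^{(1/2+o(1))P}}$ as $P\to\infty$.

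## 1 Introduction

Let the data consist of $J$ independent clusters, with $K_j$ individuals in cluster $j$ and $N=\sum_jK_j$ individuals in all. Individual $k$ of cluster $j$ has covariates $X_{jk}\in\mathbb R^P$ and a binary outcome $Y_{jk}$. Given the covariates and a cluster effect $b_j$, the outcomes are independent and
$$
\operatorname{logit}\Pr(Y_{jk}=1\mid X_j,b_j)=X_{jk}^T\beta+b_j. \tag{1.1}
$$
Write $T_j=\sum_kY_{jk}$. A cluster with $T_j\in\{0,K_j\}$ contributes nothing to the likelihoods below and is discarded. Throughout, $\|\cdot\|$ is the maximum norm.

This section introduces the estimators and our questions about them. Section 2 states the results and derives them from four propositions, which are proved in the Appendix.

### 1.1 The two estimators under replication

Let $\bar{\mathbb N}=\{1,2,\dots,\infty\}$ be the one-point compactification of the positive integers, with $1/\infty=0$. A continuous function on $\bar{\mathbb N}$ is a convergent sequence $(a_R)$ together with its limit $a_\infty$. Suprema over $R$ always include $R=\infty$.

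For a cluster of size $K$ with total $T$, put $\eta_k=X_k^T\beta$ and define
$$
\psi_R(\eta)=\frac1R\log\sum_{r_1+\dots+r_K=RT}\ \prod_{k=1}^K\binom R{r_k}e^{r_k\eta_k},\qquad
\psi_\infty(\eta)=\min_b\Big\{\sum_{k=1}^K\log(1+e^{\eta_k+b})-Tb\Big\}.
$$
The cluster's log-likelihood is
$$
\ell(R,\beta)=\sum_kY_k\eta_k-\psi_R(\eta).
$$
For finite $R$ this is the conditional log-likelihood after $R$-fold replication, divided by $R$. For $R=\infty$ it is the ordinary profile log-likelihood. It is unchanged if a common vector is added to all covariates in the cluster, or if $(X,Y)$ is replaced by $(-X,1-Y)$. Let $L(R,\beta)$ be the sum of $\ell(R,\beta)$ over the clusters.

**Assumption 1 (Regularity).** The within-cluster differences $X_{jk}-X_{jk'}$ span $\mathbb R^P$, and $L(\infty,\cdot)$ attains its maximum.

We call such a data set *regular*. These are the rank and existence conditions of He and Ouyang (2020).

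We will use the elementary bound
$$
0\le\psi_\infty(\eta)-\psi_R(\eta)\le\frac{\log(RK+1)}R. \tag{1.2}
$$
To see it, take the minimizing $b$. Then $\exp\{R(\psi_R-\psi_\infty)\}$ is the probability that a sum of $RK$ independent Bernoulli variables equals its mean $RT$. An integer mean of such a sum is a mode (Darroch, 1964), so this probability is at least $1/(RK+1)$.

By (1.2), $L$ is continuous on $\bar{\mathbb N}\times\mathbb R^P$. For regular data, each $L(R,\cdot)$ is strictly concave, and (1.2) shows that it has a maximizer $\hat\beta_R$. Thus $\hat\beta_1$ is the usual CMLE and $\hat\beta_\infty$ is the MLE. We call $(\hat\beta_R)_{R\in\bar{\mathbb N}}$ the *replication path*. We write $\beta=(\theta,\gamma)$, where the first coordinate $\theta$ is the coefficient of interest.

### 1.2 Problem of interest: the path from the CMLE to the MLE

Replication represents a constant sampling weight, so the path describes how the estimate depends on the scale of the weights (He and Brumback, 2013). He and Ouyang (2020) proved that $\hat\beta_R\to\hat\beta_\infty$ for every regular data set. They also simulated a $1:2$ matched design with a treatment indicator and one continuous covariate. There the estimates moved steadily from the true value towards the MLE, and were close to it by $R=80$.

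Several other results bear on the path. Its first point is consistent as $J\to\infty$ (Andersen, 1970), while its last point generally is not (Breslow, 1981). For matched pairs, $\ell(\infty,\beta)=2\ell(1,\beta/2)$, so
$$
\hat\beta_\infty=2\hat\beta_1; \tag{1.3}
$$
see Abrevaya (1997) and He and Brumback (2013). Saddlepoint corrections (Levin, 1990) approximate the conditional likelihood of a fixed data set for large $R$. To our knowledge, earlier work does not determine which paths are possible.

**Research questions:** Apart from convergence, what must the sequence $\hat\theta_R$ satisfy? If all covariates are binary, how large must $R$ be before the limit is approached?

### 1.3 A motivating example

Take five clusters, each with one treated individual, two untreated individuals, and exactly one outcome equal to 1. A second covariate $z$ is zero for the untreated. In two clusters the treated individual has $z=1$, and is the case in one of them. In the other three the treated individual has $z=2$, and is the case in two of them. The estimating equations separate, and Table 1 gives their solutions.

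| $R$ | $e^{\hat\theta_R+\hat\gamma_R}$ | $e^{\hat\theta_R+2\hat\gamma_R}$ | $\hat\theta_R$ |
|---|---|---|---|
| 1 | $2$ | $4$ | $0$ |
| 2 | $\sqrt6$ | $6$ | $0$ |
| 3 | $(\sqrt{105}-5)/2$ | positive root of $x^3-45x-40$ | $\approx-0.033$ |
| $\infty$ | $3$ | $10$ | $\log0.9\approx-0.105$ |

*Table 1: A replication path in a $1:2$ matched design.*

Doubling the data leaves the treatment estimate at exactly zero, but further replication produces an effect. Replication distorts the two fitted log odds ratios differently, and $\hat\theta_R$ records the discrepancy. We will show that such discrepancies can be combined to produce any shape.

## 2 Main results

In the $1:(K-1)$ *matched design*, every cluster has size $K$ and $X_{jk}=(1\{k=1\},z_{jk})^T$ with $z_{jk}\in\mathbb R$. The case $K=3$ is the design simulated by He and Ouyang.

**Theorem 1.** *Let $K\ge3$, let $(a_R)$ be any convergent real sequence, and let $\varepsilon>0$.*

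*(a) There is a regular data set in the $1:(K-1)$ matched design, with all $T_j\in\{1,K-1\}$, such that $\hat\theta_1=a_1$ and*
$$
\sup_R|\hat\theta_R-a_R|<\varepsilon. \tag{2.1}
$$

*(b) There is a regular data set with clusters of size $K$, all $T_j=1$, and two real-valued covariates, such that (2.1) holds and $|X_{jk}^T\hat\beta_R|<\varepsilon$ for all $j,k,R$.*

**Theorem 2.** *Consider matched pairs with a binary treatment, on which the two members of a pair may agree, and two further real covariates. A convergent sequence $(a_R)$ is a uniform limit of treatment paths $(\hat\theta_R)$ of regular data sets if and only if $a_\infty=2a_1$. In that case the data sets can be chosen with $\hat\theta_1=a_1$.*

The same behavior occurs in data generated by the model.

**Corollary 1.** *Take the design and sequence of Theorem 1(a), or those of Theorem 2 with $a_\infty=2a_1$, and let $\varepsilon>0$. There are a finitely supported distribution of $(X_j,b_j)$ and a parameter $\beta^*$ with $\theta^*=a_1$ that have the following property. If independent clusters are drawn from this distribution and model (1.1), then almost surely the data are regular and satisfy (2.1) for all sufficiently large $J$.*

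These results place no bound on the size of the data set. For the second research question, let $\mathcal R(P,N)$ be the least positive integer such that
$$
\|\hat\beta_R-\hat\beta_\infty\|\le\tfrac12\qquad\text{for all }R\ge\mathcal R(P,N)
$$
and all regular data sets with at most $N$ individuals and covariates in $\{0,1\}^P$. Cluster sizes are unrestricted.

**Theorem 3.** *As $P\to\infty$, uniformly in $N\ge10P$,*
$$
\log\mathcal R(P,N)=P^{(1/2+o(1))P}\log N.
$$
*The lower bound holds already for matched pairs.*

We make four remarks.

First, the steady drift seen in simulation is not a general property. In a correctly specified $1:2$ design, the large-sample limit of $\hat\theta_R$ can change sign any prescribed finite number of times. It can also stay arbitrarily close to the true effect for all $R\le10^6$ and then move to any value, including one of the opposite sign.

Second, the sizes $K=3$ and $P=2$ in Theorem 1 are minimal. Pairs are excluded by (1.3). As for $P$, the gradient
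$$
u=\nabla_\beta L(R,0)=\sum_{j,k}(Y_{jk}-T_j/K_j)X_{jk}
$$
does not depend on $R$. By concavity, either the path is identically zero or $u^T\hat\beta_R>0$ for every $R$. So the sign cannot change when $P=1$, and in no dimension is the whole vector path arbitrary.

Third, Theorem 1(b) shows that extreme fitted probabilities are not needed when the covariate of interest is real-valued. All fitted odds ratios within clusters can be arbitrarily close to one.

Finally, approximation cannot be replaced by equality. For fixed regular data, (1.2) and the negative definite Hessian of $L(\infty,\cdot)$ give $\|\hat\beta_R-\hat\beta_\infty\|^2=O(R^{-1}\log R)$. This excludes slowly converging sequences as exact paths.

Our strategy for Theorems 1 and 2 uses two groups of clusters. A very large group forces the nuisance estimate to follow a known path $\gamma_R$, from which $R$ can be recovered. A smaller group then makes the treatment estimate a prescribed function of $\gamma_R$. The difficulty is to control all values of $R$ with one finite data set.

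Fix a class $\mathcal D$ of permitted clusters and an open convex parameter set $\Omega=\mathbb R\times\Omega'$. Consider finite sums $c(R)+\sum_iw_i\ell_i(R,\beta)$, where $c$ is continuous, $w_i\ge0$, and the $\ell_i$ are log-likelihoods of clusters in $\mathcal D$. Let $\mathcal L$ be their closure under locally uniform convergence on $\bar{\mathbb N}\times\Omega$. This is a closed convex cone of continuous functions that are concave in $\beta$.

**Proposition 1.** *Let $G,H\in\mathcal L$, where $G$ does not depend on $\theta$. Suppose that for each $R\in\bar{\mathbb N}$, the function $G(R,\cdot)$ has a unique maximizer $\gamma_R\in\Omega'$, and $H(R,\cdot,\gamma_R)$ has a unique maximizer $\theta_R$. Then for every $\varepsilon>0$ there is a regular data set with clusters in $\mathcal D$ such that*
$$
\sup_R\|\hat\beta_R-(\theta_R,\gamma_R)\|<\varepsilon.
$$

Our building blocks are *elementary clusters* of size $\kappa\ge2$. In such a cluster the total is 1, the first individual has covariates $v$ and outcome $y$, and all other individuals have zero covariates. Its log-likelihood is
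$$
\ell_{v,y}(R,\beta)=y\,v^T\beta-\Psi_R(v^T\beta),\qquad\Psi_R(s)=\psi_R(s,0,\dots,0).
$$
We use the same notation for $y\in[0,1]$, which gives a convex combination of $\ell_{v,0}$ and $\ell_{v,1}$. Put $\rho_R=\Psi_R'$.

**Proposition 2.** *Fix $\kappa\ge2$.*

*(i) The function $\rho_R(s)$ is continuous on $\bar{\mathbb N}\times\mathbb R$. In $s$ it increases from 0 to 1, with $0<\rho_R'\le1$ and $|\rho_R''|\le1$. It extends holomorphically to $|\operatorname{Im}s|<\pi/2$, where $|\rho_R|\le1$.*

*(ii) We have $\rho_R(0)=1/\kappa$ and $\rho_R'(0)=\alpha/(\kappa-1/R)$, where $\alpha=(1-1/\kappa)^2$.*

*(iii) Unless $(\kappa,R)=(2,\infty)$, put $h_R=1/(\kappa-2+1/R)$. Then*
$$
1-h_R(2+h_R)e^s\le\frac{\rho_R(s)}{h_Re^s}\le1.
$$

*(iv) If $\kappa=2$, then $\rho_R(s)+\rho_R(-s)=1$ and $\rho_R(s)\ge e^s\{1-\rho_R(s)\}^2$. Moreover, $\rho_\infty(s)=\rho_1(s/2)=1/(1+e^{-s/2})$.*

For $\kappa\ge3$ we have $h_R\le1$, so the tail estimate (iii) is uniform in $R$. For pairs $h_R=R$, which is why they need a different argument.

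By (i), (ii) and Taylor's theorem, for any real $u$,
$$
\frac{\ell_{\delta v,\,1/\kappa+\delta\alpha u}(R,\beta)+\Psi_R(0)}{\alpha\delta^2}\ \longrightarrow\ u\,v^T\beta-\frac{(v^T\beta)^2}{2(\kappa-1/R)}\qquad(\delta\to0), \tag{2.2}
$$
locally uniformly on $\bar{\mathbb N}\times\mathbb R^P$.

The last two propositions supply the two sides of Theorem 3.

**Proposition 3.** *Let $A$ be an invertible $n\times n$ matrix with entries in $\{-1,0,1\}$, and let $\chi$ be the largest absolute entry of $A^{-1}$. For each integer $m\ge3$ there is a regular data set of $2n+m+4$ matched pairs with $n+1$ binary covariates such that $\hat\theta_\infty>\log4$, while*
$$
|\hat\theta_R-\log2|<0.1\qquad\text{for all }R\le\tfrac17(m/2)^{\chi/2}.
$$

For example, let $A$ be lower triangular of order 11, with 1 on the diagonal and $-1$ everywhere below it. Then $\chi=2^9$. With $m=8$ we obtain 34 pairs with 12 binary covariates. Their estimated odds ratio stays near 2 for all $R\le10^{153}$, although its limit exceeds 4.

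**Proposition 4.** *There is an absolute constant $C$ such that $\log\mathcal R(P,N)\le(C\sqrt P)^P\log N$ for all $P\ge1$ and $N\ge2$.*

**Proof of Theorem 1(a).** We may assume $\varepsilon<1/2$. Let $\mathcal D$ consist of the clusters of the $1:(K-1)$ design with total $1$ or $K-1$, and let $\Omega=\mathbb R\times(0,\infty)$.

*Step 1: the nuisance path.* Take an elementary cluster of $K-1$ untreated individuals, and add a treated individual with $z=-t$ and outcome 0. As $t\to\infty$, the added linear predictor $\theta-\gamma t$ decreases to $-\infty$. For each $R\in\bar{\mathbb N}$, the function $\psi_R$ therefore decreases to that of the original cluster. By Dini's theorem, the convergence is locally uniform on $\bar{\mathbb N}\times\Omega$.

Hence $\mathcal L$ contains the log-likelihoods of all untreated elementary clusters of size $K-1$. By (2.2), it contains
$$
G(R,\gamma)=\gamma-\frac{\gamma^2}{2\gamma_R},\qquad\gamma_R=K-1-\frac1R\ge1,
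$$
whose unique maximizer is $\gamma_R$.

*Step 2: encoding the sequence.* The numbers $x_R=1/(1+e^{\gamma_R})$ decrease strictly to $x_\infty$. Since $a_R\to a_\infty$, linear interpolation gives a positive continuous function $f$ on $[0,1]$ with $f(x_R)=e^{2a_R}$ for all $R$. The Bernstein polynomials
$$
f_n(x)=\sum_{i=0}^n\binom nif(i/n)x^i(1-x)^{n-i}
$$
converge uniformly to $f$. Fix $n$ such that
$$
\sup_R\big|\tfrac12\log f_n(x_R)-a_R\big|<\varepsilon. \tag{2.3}
$$

*Step 3: the treatment path.* Now use elementary clusters of size $K$. Clearly $\ell_{(1,-t),0}\in\mathcal L$. Also $\ell_{(-1,-t),0}\in\mathcal L$, because the symmetry $(X,Y)\mapsto(-X,1-Y)$ turns this cluster into a member of $\mathcal D$ with total $K-1$. Define
$$
H=\sum_{i=0}^n\binom ni\Big\{\ell_{(1,-t-i),0}+f(i/n)\,\ell_{(-1,-t-i),0}\Big\}\in\mathcal L.
$$
This function is strictly concave in $\theta$, and
$$
\partial_\theta H(R,\theta,\gamma_R)=\sum_{i=0}^n\binom ni\Big\{f(i/n)\rho_R\big(-\theta-\gamma_R(t+i)\big)-\rho_R\big(\theta-\gamma_R(t+i)\big)\Big\}.
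$$
By Proposition 2(iii), as $t\to\infty$,
$$
\frac{\partial_\theta H(R,\theta,\gamma_R)}{h_Re^{-\gamma_Rt}(1+e^{-\gamma_R})^n}\ \longrightarrow\ e^{-\theta}f_n(x_R)-e^\theta,
$$
uniformly in $R\in\bar{\mathbb N}$ and bounded $\theta$. By (2.3), the limit is positive at $a_R-2\varepsilon$ and negative at $a_R+2\varepsilon$, with a margin independent of $R$. So for one sufficiently large $t$, every $H(R,\cdot,\gamma_R)$ has a unique maximizer, lying within $2\varepsilon$ of $a_R$.

Proposition 1 now gives a regular data set with $|\hat\theta_R-a_R|<3\varepsilon$ and $1/2<\hat\gamma_R<K$ for all $R$.

*Step 4: matching the first term.* Add $c=(\hat\theta_1-a_1)/\hat\gamma_1$ to the covariate $z$ of every treated individual. This reparametrization changes $\hat\theta_R$ to $\hat\theta_R-c\hat\gamma_R$. The new path starts at $a_1$. Since $|c|<6\varepsilon$, it stays within $(3+6K)\varepsilon$ of $(a_R)$. As $\varepsilon$ is arbitrary, the result follows. ∎

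**Proof of Theorem 1(b).** Assume $\varepsilon<1$, and choose $\tau>0$ with $\tau(\sup_R|a_R|+K+2)<\varepsilon$. Let $\mathcal D$ consist of the elementary clusters of size $K$ with $\|v\|\le\tau$, and let $\Omega=\mathbb R^2$. Put $\gamma_R=K-1/R$. By (2.2), both $G=\gamma-\gamma^2/(2\gamma_R)$ and $-\theta^2/(2\gamma_R)$ belong to $\mathcal L$.

We claim that the sequences $R\mapsto\rho_R(\gamma_Rz)$ with $|z|\le\tau$ span a dense subspace of $C(\bar{\mathbb N})$. Otherwise, the Hahn–Banach theorem gives a nonzero absolutely summable family $(\nu_R)_{R\in\bar{\mathbb N}}$ such that
$$
\sum_R\nu_R\,\rho_R(\gamma_Rz)=0\qquad(|z|\le\tau).
$$
By Proposition 2(i), the sum is holomorphic on $|\operatorname{Im}z|<\pi/(2K)$, so it vanishes for all real $z$. Let $m\in\bar{\mathbb N}$ be the least index with $\nu_m\ne0$. Set $z=-t$, multiply by $e^{\gamma_mt}$, and let $t\to\infty$. Since $\gamma_R$ is strictly increasing, Proposition 2(iii) and dominated convergence give $\nu_mh_m=0$. This contradiction proves the claim.

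We can therefore choose finitely many real numbers $w_i$ and $|z_i|\le\tau$ with
$$
\sup_R\Big|\gamma_R\sum_iw_i\rho_R(\gamma_Rz_i)-a_R\Big|<\varepsilon/3.
$$
For small $\delta>0$, the function
$$
H=-\frac{\theta^2}{2\gamma_R}+\frac1\delta\sum_i\ell_{(-\delta w_i,z_i),0}
$$
belongs to $\mathcal L$ and is strictly concave in $\theta$. Its derivative in $\theta$ at $\gamma=\gamma_R$ is
$$
-\theta/\gamma_R+\sum_iw_i\rho_R(\gamma_Rz_i-\delta w_i\theta).
$$
Since $|\rho_R'|\le1$, for small $\delta$ the root is within $2\varepsilon/3$ of $a_R$ for every $R$. Proposition 1, applied with $\varepsilon/3$, gives (2.1). Finally, $|X_{jk}^T\hat\beta_R|\le\tau(|\hat\theta_R|+|\hat\gamma_R|)<\varepsilon$. ∎

**Proof of Theorem 2.** Necessity follows from (1.3). For sufficiency, let $\mathcal D$ be the stated class of pairs, let $\Omega=\mathbb R^3$, and fix $\varepsilon>0$.

*Step 1: nuisance vectors with distinct directions.* Let $s_R=\rho_R^{-1}$. For finite $R$, this function is real analytic on $(0,1)$, and $s_R(q)/\log q\to1$ as $q\to0$ by Proposition 2(iii). Hence the analytic functions $s_R(q)/(2-1/R)$, $R<\infty$, are pairwise distinct. Any two agree on at most a countable set, so there is a $q$ at which all their values differ.

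By (2.2), $\mathcal L$ contains
$$
G(R,\gamma)=\gamma^{(1)}-\frac{(\gamma^{(1)})^2}{2(2-1/R)}+q\gamma^{(2)}-\Psi_R(\gamma^{(2)}).
$$
Its unique maximizer is $\gamma_R=(2-1/R,\ s_R(q))$. These vectors are pairwise nonparallel for finite $R$, and $\gamma_\infty=2\gamma_1$.

*Step 2: a separation argument.* Consider finite nonnegative combinations $H$ of the functions $\ell_{(1,z),y}$, with $z\in\mathbb R^2$ and $y\in\{0,1\}$. We claim that one of them satisfies
$$
\partial_\theta H(R,a_R-\varepsilon,\gamma_R)>0\quad\text{and}\quad-\partial_\theta H(R,a_R+\varepsilon,\gamma_R)>0\qquad(R\in\bar{\mathbb N}). \tag{2.4}
$$

As $H$ varies, the two left sides form a convex cone in $C(\bar{\mathbb N})^2$. Suppose it misses the open cone of strictly positive pairs. Separating the two cones gives finite nonnegative measures $\mu,\nu$ on $\bar{\mathbb N}$, not both zero, such that for all $z$ and $y$,
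$$
\sum_R\mu_R\{y-\rho_R(a_R-\varepsilon+z^T\gamma_R)\}\le\sum_R\nu_R\{y-\rho_R(a_R+\varepsilon+z^T\gamma_R)\}. \tag{2.5}
$$

Let $u$ be orthogonal to none of the $\gamma_R$, and put $I_u=\{R:u^T\gamma_R>0\}$. Taking $y=0$, $z=tu$ and $t\to\infty$ in (2.5) gives $\mu(I_u)\ge\nu(I_u)$. Taking $y=1$ and $z=-tu$ gives the reverse inequality. Thus $\mu(I_u)=\nu(I_u)$.

Fix $R_0$ and a nonzero $u_0\perp\gamma_{R_0}$. Put $u_\pm=u_0\pm(\delta,0)$, and let $\delta\downarrow0$ while avoiding the countably many values at which $u_+$ or $u_-$ is orthogonal to some $\gamma_R$. Then $I_{u_-}\subset I_{u_+}$, and their difference decreases to $\{R:\gamma_R\parallel\gamma_{R_0}\}$. It follows that
$$
\mu_R=\nu_R\quad(1<R<\infty),\qquad\mu_1+\mu_\infty=\nu_1+\nu_\infty.
$$

The hypothesis $a_\infty=2a_1$ means that $\rho_\infty(a_\infty)=\rho_1(a_1)$. Hence $\sum_R\mu_R\rho_R(a_R)=\sum_R\nu_R\rho_R(a_R)$, and strict monotonicity gives
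$$
\sum_R\mu_R\rho_R(a_R-\varepsilon)<\sum_R\nu_R\rho_R(a_R+\varepsilon).
$$
This contradicts (2.5) with $z=0$ and $y=0$, and proves the claim.

*Step 3: conclusion.* A combination satisfying (2.4) is strictly concave in $\theta$, and its maximizer at $\gamma_R$ is within $\varepsilon$ of $a_R$. Apply Proposition 1. Then arrange $\hat\theta_1=a_1$ as in Step 4 of the proof of Theorem 1(a), using the covariate whose coefficient is close to $2-1/R$. ∎

**Proof of Corollary 1.** Take a data set supplied by the relevant theorem with accuracy $\varepsilon/2$. Let $L$ be its log-likelihood, and set $\beta^*=\hat\beta_1$.

Its clusters serve as covariate types. Give type $j$ the effect $b_j=-M$ if $T_j=1$, and $b_j=M$ otherwise. Let $\Pr_j$ be the resulting outcome distribution under $\beta^*$, and let $\pi_j=\Pr_j(\sum_kY_k=T_j)$. Draw type $j$ with probability proportional to $1/\pi_j$. The expected log-likelihood of one cluster is then a positive multiple of
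$$
\sum_j\sum_{y\in\{0,1\}^K}\frac{\Pr_j(y)}{\pi_j}\,\ell(R,\beta;X_j,y). \tag{2.6}
$$

Outcomes with total $0$ or $K$ contribute zero. Any other outcome whose total differs from $T_j$ has coefficient $O(e^{-M})$. The outcomes with total $T_j$ together contribute
$$
\sum_j\Big\{E_{\beta^*}\Big[\sum_kY_kX_{jk}\,\Big|\,\sum_kY_k=T_j\Big]^T\beta-\psi_R(X_j\beta)\Big\},
$$
where $\psi_R$ is formed with the total $T_j$. By the estimating equation $\nabla_\beta L(1,\beta^*)=0$, this equals $L(R,\beta)$ for every $R$.

Thus (2.6) converges locally uniformly to $L$ as $M\to\infty$. For fixed $M$ there are only finitely many types and outcomes. By the strong law, the sample average log-likelihood converges locally uniformly to its expectation, almost surely. Choose $M$ large and apply the localization principle of Appendix A, with a cube of radius $\varepsilon/2$ around the original path. ∎

**Proof of Theorem 3.** The upper bound is Proposition 4. For the lower bound we use a theorem of Alon and Vu (1997), which builds on Håstad (1994). It states that the maximum absolute entry of $A^{-1}$, over invertible $n\times n$ matrices $A$ with entries in $\{0,1\}$, is $n^{(1/2+o(1))n}$.

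Apply Proposition 3 to an extremal matrix, with $n=P-1$ and $m=\lfloor N/2\rfloor-2P-2$. The data set has at most $N$ individuals. For large $P$ and $N\ge10P$ we have $m/2\ge\sqrt N$. Since $\log2-0.1>1/2$,
$$
\log\mathcal R(P,N)\ge\frac\chi4\log N-\log7=P^{(1/2+o(1))P}\log N.\qquad∎
$$

## 3 Discussion

For a covariate-adjusted treatment effect in the $1:(K-1)$ design with $K\ge3$, the theorem of He and Ouyang describes the uniform closure of the set of possible paths exactly. Without further assumptions, it cannot be strengthened to give monotonicity, preservation of sign, a bound in terms of the two endpoints, or a rate that is uniform over data sets.

This has two consequences for weighted analyses in that design. Agreement of the treatment estimates at finitely many weight scales gives no guarantee about any other scale. Also, no fixed continuous function of finitely many $\hat\theta_R$ with $2\le R\le\infty$ is always consistent for $\theta$. Indeed, Corollary 1 makes all these estimates arbitrarily close to zero while leaving the true effect arbitrary.

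We have not determined whether one further covariate suffices in Theorem 2, or how many clusters are needed to reach a given accuracy in Theorem 1.

## APPENDIX

### A Proof of Proposition 1

We begin with a *localization principle*. Let $\beta_R$ be continuous in $R$, and let $\mathcal B$ be a compact box with $0$ in its interior and $\beta_R+\mathcal B\subset\Omega$ for all $R$. Suppose that a continuous function $F$ satisfies
$$
F(R,\beta_R+u)<F(R,\beta_R)\qquad(R\in\bar{\mathbb N},\ u\in\partial\mathcal B). \tag{A.1}
$$
By compactness, (A.1) holds with a uniform margin. It therefore survives sufficiently small locally uniform perturbations of $F$.

If a function satisfying (A.1) is concave in $\beta$, its maximizers exist and lie in the interior of $\beta_R+\mathcal B$. If it is also the log-likelihood of a data set, that data set is regular, since failure of the rank condition would make the set of maximizers unbounded.

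Now consider $G$ and $H$. When finite concave functions on an open convex set converge pointwise to a function with a unique maximizer, their maximizers converge to it (Andersen and Gill, 1982, Corollary II.2). Applying this first to $G$ and then to $H$ shows that $\beta_R=(\theta_R,\gamma_R)$ is continuous in $R$.

By continuity and compactness, there is a $\delta\in(0,\varepsilon]$ such that $\|\gamma-\gamma_R\|\le\delta$ implies $\gamma\in\Omega'$ and
$$
H(R,\theta_R\pm\varepsilon,\gamma)<H(R,\theta_R,\gamma_R),
$$
for every $R$. Let $\mathcal B=\{|\theta|\le\varepsilon,\ \|\gamma\|\le\delta\}$ and $F=MG+H$ with $M>0$.

On the faces $|\theta-\theta_R|=\varepsilon$, (A.1) holds because $G(R,\gamma)\le G(R,\gamma_R)$. On the remaining faces, $G(R,\gamma_R)-G(R,\gamma)$ has a uniform positive lower bound and $H$ is bounded. So (A.1) holds on the whole boundary when $M$ is large.

Since $F\in\mathcal L$, (A.1) also holds for some finite sum $c(R)+\sum_iw_i\ell_i$ with rational $w_i\ge0$. Drop $c(R)$ and clear denominators. The result is the log-likelihood of a data set that contains an integer number of separate clusters of each type $i$. The localization principle completes the proof. ∎

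### B Proof of Proposition 2

For finite $R$, Vandermonde's identity gives $\rho_R(s)=E[r]/R$, where $r$ has probabilities
$$
p_r\propto\binom Rr\binom{(\kappa-1)R}{R-r}e^{rs},\qquad0\le r\le R.
$$
For $R=\infty$, $\rho_\infty(s)$ is the fitted probability of the first individual. It is the root in $(0,1)$ of
$$
\rho(\kappa-2+\rho)=e^s(1-\rho)^2. \tag{B.1}
$$

(i) The generating polynomial of a hypergeometric distribution has only real zeros (Vatutin and Mikhailov, 1982). Hence there are $\lambda_1,\dots,\lambda_R>0$ such that
$$
\rho_R(s)=\frac1R\sum_{i=1}^R\frac1{1+\lambda_ie^{-s}}.
$$
Since $\operatorname{Re}e^{-s}>0$ on the stated strip, this proves the assertions for finite $R$. By (1.2), $\Psi_R\to\Psi_\infty$ on the real line. Montel's theorem then shows that $\rho_R$ converges locally uniformly on the strip, with all derivatives, to an extension of $\rho_\infty$. Together with (B.1), this gives joint continuity and the assertions for $R=\infty$.

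(ii) Use the hypergeometric mean and variance, together with $\rho_R'=\operatorname{Var}(r)/R$. Pass to the limit for $R=\infty$.

(iii) The probabilities satisfy
$$
(r+1)\{(\kappa-2)R+r+1\}\,p_{r+1}=e^s(R-r)^2p_r. \tag{B.2}
$$
Thus $(r+1)p_{r+1}\le\lambda p_r$ with $\lambda=Rh_Re^s$. This gives $E[r]\le\lambda$, which is the upper bound, and also $E[r(r-1)]\le\lambda^2$. Summing (B.2) yields
$$
\frac R{h_R}E[r]=e^sE[(R-r)^2]-E[r(r-1)]\ge R^2e^s\{1-2h_Re^s-h_R^2e^s\}.
$$
This is the lower bound. For $\kappa\ge3$, both bounds pass to $R=\infty$.

(iv) The symmetry follows from $r\mapsto R-r$. Summing (B.2) with $\kappa=2$ gives
$$
\rho_R\ge E[(r/R)^2]=e^sE[(1-r/R)^2]\ge e^s(1-\rho_R)^2.
$$
The assertions for $R=\infty$ follow from (B.1). ∎

### C Proof of Proposition 3

Every $d\in\{-1,0,1\}^{n+1}$ is the case-minus-control difference of a pair with binary covariates. Such a pair has score $d\,\rho_R(-d^T\beta)$, where $\kappa=2$.

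After changing the sign of a row of $A$ if necessary, assume that $(A^{-1})_{k,i_0}=\chi$. Let $A_i$ be the rows of $A$, and let $e_k$ be the $k$th unit vector. Put $m_{i_0}=m$ and $m_i=1$ for $i\ne i_0$. The data set consists of:

- for each $i$, $m_i$ pairs with difference $(0,A_i)$ and one pair with difference $(0,-A_i)$;
- four pairs with difference $(1,e_k)$ and one pair with difference $(-1,e_k)$.

Every nonzero $\beta$ has $d^T\beta<0$ for one of these differences. So $L(\infty,\beta)\to-\infty$ as $\|\beta\|\to\infty$, and the data are regular.

Fix $R$. Write $y=A\hat\gamma_R$ and $c_i=(A^{-1})_{ki}$, so that $M=\sum_ic_iy_i$ is the $k$th coordinate of $\hat\gamma_R$. With $\theta=\hat\theta_R$, the estimating equations are
$$
\rho_R(y_i)-m_i\rho_R(-y_i)=c_iW\qquad(1\le i\le n), \tag{C.1}
$$
$$
4\rho_R(-M-\theta)=\rho_R(-M+\theta), \tag{C.2}
$$
where $W=4\rho_R(-M-\theta)+\rho_R(-M+\theta)>0$.

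For $i\ne i_0$, (C.1) gives $c_iy_i\ge0$. For $i=i_0$, it gives $\rho_R(-y_{i_0})<1/(m+1)$, by the symmetry in Proposition 2(iv). The inequality in that part then yields $e^{-y_{i_0}}<(m+1)/m^2\le2/m$. Consequently,
$$
e^M>(m/2)^\chi.
$$

Suppose that $R\le(m/2)^{\chi/2}/7$, so that $R^2e^{-M}\le1/49$. Hold $M$ fixed and let $|\theta-\log2|\le0.1$. At $s=-M\pm\theta$, the error term in Proposition 2(iii) is at most $3R^2e^s\le6e^{0.1}/49<0.14$. So the ratio of the left side of (C.2) to its right side is $4e^{-2\theta}$ times a factor in $[0.86,1/0.86]$. This ratio is strictly decreasing in $\theta$ on $\mathbb R$, and $0.86>e^{-0.2}$. It therefore crosses 1 inside the interval, which proves $|\hat\theta_R-\log2|<0.1$.

For $R=\infty$, (C.2) reads $e^{(M+\theta)/2}=3+4e^{(M-\theta)/2}$. Hence $\hat\theta_\infty>\log4$. ∎

### D Proof of Proposition 4

We first bound the size of the MLE and then the curvature around it.

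Let $\Delta=(6\sqrt P)^P$, and call an integer vector *short* if its entries lie in $[-6,6]$. Hadamard's inequality and Cramer's rule give two facts about a set $\mathcal S$ of short vectors in $\mathbb R^P$.

- **(F1)** If $\mathcal S$ does not span $\mathbb R^P$, it is orthogonal to a nonzero integer vector $v$ with $\|v\|\le\Delta$.
- **(F2)** If $\mathcal S$ spans $\mathbb R^P$, then $\|v\|\le P\Delta\max_{d\in\mathcal S}|d^Tv|$ for every $v\in\mathbb R^P$.

*Step 1: rewriting the score.* Let $\beta=\hat\beta_\infty$, and let $p_{jk}$ be the fitted probabilities. In cluster $j$, let $U_j$ consist of $T_j$ individuals with the largest fitted probabilities. Let $u$ be the lowest individual in $U_j$, and $l$ the highest outside it. Since $\sum_kp_{jk}=T_j$, we may put
$$
m_j=\sum_{k\in U_j}(1-p_{jk})=\sum_{k'\notin U_j}p_{jk'}.
$$
Then
$$
1-p_{ju}\le m_j\le N(1-p_{ju}),\qquad p_{jl}\le m_j\le Np_{jl}. \tag{D.1}
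$$
As $p_{jl}\le p_{ju}$, it follows that both $p_{ju}$ and $1-p_{jl}$ are at least $1/(N+1)$.

There are at most $N^2$ triples $t=(j,k,k')$ with $k\in U_j$ and $k'\notin U_j$. Write $t_j=(j,u,l)$, and define
$$
x_t=X_{jk}-X_{jk'},\qquad d_t=2x_t-x_{t_j},\qquad w_t=\frac{(1-p_{jk})p_{jk'}}{m_j}.
$$
Note that $d_{t_j}=x_{t_j}$ and $d_t^T\beta\ge x_t^T\beta\ge x_{t_j}^T\beta\ge0$.

We have $(1-p_{jk})p_{jk'}=e^{-x_t^T\beta}p_{jk}(1-p_{jk'})$, and $p_{jk}(1-p_{jk'})$ lies in $[(N+1)^{-2},1]$. Multiplying the two inequalities in (D.1) therefore shows that $m_je^{x_{t_j}^T\beta/2}\in[(N+1)^{-1},N]$. Hence
$$
(N+1)^{-3}\le w_t\,e^{d_t^T\beta/2}\le N+1. \tag{D.2}
$$
Finally, the score equation gives
$$
\sum_tw_tx_t=\sum_{j,k}(1\{k\in U_j\}-p_{jk})X_{jk}=\sum_{j,k}(1\{k\in U_j\}-Y_{jk})X_{jk}\in\mathbb Z^P. \tag{D.3}
$$

*Step 2: bounding the MLE.* Define $\Lambda$ by $e^{\Lambda/2}=(N+1)^7P\Delta$. Let $\mathcal S$ be the set of short vectors $d$ with $|d^T\beta|\le\Lambda$. We claim that $\mathcal S$ spans $\mathbb R^P$.

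Otherwise, take $v$ from (F1) and put $c_t=x_t^Tv$. These are integers with $|c_t|\le P\Delta$. Call $t$ *active* if $c_t\ne0$. The $x_t$ span the within-cluster differences, so active triples exist.

For an active triple, $x_t\notin\mathcal S$, and hence $d_t^T\beta>\Lambda$. By (D.2), $|\sum_tw_tc_t|<1$. By (D.3) this sum is an integer, so
$$
\sum_tw_tc_t=0. \tag{D.4}
$$

Let $D$ be the minimum of $d_t^T\beta$ over active triples. Call an active triple *leading* if $d_t^T\beta\le D+\Lambda$. The difference of any two leading vectors $d_t$ belongs to $\mathcal S$. So $d_t^Tv$ has a common value $\omega$ on all leading triples.

Consider a leading triple $t$ in cluster $j$. If $c_{t_j}=0$, then $c_t=\omega/2$. If $c_{t_j}\ne0$, then $t_j$ is also leading, so $c_{t_j}=\omega$ and $c_t=\omega$. Thus all leading $c_t$ have the same sign.

By (D.2), the leading terms of (D.4) have a sum of absolute value at least $(N+1)^{-3}e^{-D/2}$. The other terms contribute at most
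$$
N^2P\Delta(N+1)e^{-(D+\Lambda)/2}\le(N+1)^{-4}e^{-D/2}
$$
in absolute value. This contradicts (D.4) and proves the claim. By (F2),
$$
\|\hat\beta_\infty\|\le P\Delta\Lambda.
$$

*Step 3: curvature.* Put $\Gamma=P(P\Delta\Lambda+1)$. On the cube $\|\beta-\hat\beta_\infty\|\le1/2$, the fitted logits within a cluster differ by at most $\Gamma$. After profiling out $b_j$, the fitted probabilities of a cluster have mean in $[1/N,1-1/N]$. Each logit therefore has absolute value at most $\Gamma+\log N$, and $p_{jk}(1-p_{jk})\ge e^{-\Gamma}/(4N)$.

Applying (F2) to the within-cluster differences gives, on this cube,
$$
-v^T\nabla_\beta^2L(\infty,\beta)\,v=\sum_j\min_c\sum_kp_{jk}(1-p_{jk})(X_{jk}^Tv-c)^2\ge\frac{e^{-\Gamma}\|v\|^2}{8N(P\Delta)^2}.
$$
So on the boundary of the cube, $L(\infty,\cdot)$ is below its maximum by at least
$$
\mu=\frac{e^{-\Gamma}}{64N(P\Delta)^2}.
$$

On the other hand, (1.2) and $RK+1\le(R+1)^K$ give
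$$
0\le L(R,\beta)-L(\infty,\beta)\le\frac{N\log(R+1)}R\le\frac N{\sqrt R}.
$$
If $R>(N/\mu)^2$, then $L(R,\cdot)$ is larger at the center of the cube than anywhere on its boundary. By concavity, $\hat\beta_R$ lies in the cube. Therefore
$$
\log\mathcal R(P,N)\le1+2\log(N/\mu)=2\Gamma+O\{\log(NP\Delta)\}\le(C\sqrt P)^P\log N
$$
for an absolute constant $C$. ∎
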